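# Regularizing Toward the Initialization Without Lazy Training: Minimax Rates for Deep ReLU Networks Whose Features Move

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with an $\ell_2$ penalty on the distance to the initialization is known to be minimax optimal for deep ReLU networks in the kernel regime, where the movement of the hidden features vanishes as the sample size $n$ grows. We show that optimality does not require this regime. We consider residual ReLU networks of arbitrary depth, trained on noisy observations from a $D$-dimensional manifold. All hidden weights share one learning rate, which is warmed up, and the parameter controlling laziness is a constant independent of $n$, the width and the depth. Over the Sobolev ball of order $q=D+3$, we prove that the $L_2$ prediction risk reaches the minimax rate $n^{-2q/(2q+D)}$, with no logarithmic factor, and stays there at all later iterations. We also prove that, for every non-affine target, the hidden representation, the activation patterns and the Jacobian of the network change by amounts bounded away from zero. The proof expands the network around an exact nonlinear representation of the target, which we construct, instead of around the initialization.

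## 1 Introduction

The neural tangent kernel (NTK) [Jacot et al., 2018] has made it possible to prove sharp statistical guarantees for networks that are actually trained by gradient descent (GD). Nitanda & Suzuki [2021] and Hu et al. [2021] obtained minimax rates of non-parametric regression for shallow networks. Suh et al. [2022] reached deep ReLU networks by penalizing the distance between the weights and their initial values, and their guarantee needs no early stopping. Later work treated general domains [Li et al., 2024] and other gradient methods and activations [Zhou et al., 2026a; 2026b].

All these proofs replace the network by a kernel method fixed at initialization. The replacement must be more accurate than the statistical error. The network is therefore made lazier as $n$ grows, in the sense of Chizat et al. [2019], and the movement of its features tends to zero. If the laziness is held fixed, the linearization error does not vanish, and this argument does not even give consistency. We therefore ask:

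*Can a deep ReLU network trained by $\ell_2$-regularized GD on noisy data attain a minimax non-parametric rate while its features move by an amount that does not shrink with the sample size?*

We prove that it can, for residual networks. Laziness is governed by an output multiplier $\alpha$, which plays the role of $\sqrt{m\omega}$ in Suh et al. [2022]. Our results hold for every $\alpha$ above a constant.

### 1.1 Contributions

- We show that every function in a fixed Sobolev ball is computed exactly by an infinitely wide residual network whose weights satisfy a source condition with respect to *its own* tangent features. The constants do not depend on the depth (Theorem 3.3).
- We show that regularized GD on the finite network finds this representation from random initialization, up to statistical accuracy, and never leaves it (Theorem 3.4).
- We deduce the minimax rate $n^{-2q/(2q+D)}$, $q=D+3$, simultaneously for all sufficiently late iterations. The required width depends only logarithmically on the depth (Theorem 3.5).
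- We prove that the training is not lazy. The geometry of the hidden representation changes, a fixed fraction of the ReLUs switch, and the Jacobian moves by a fixed relative amount (Theorem 3.6).

To our knowledge, this is the first minimax non-parametric rate for a deep network whose hidden layers are trained jointly, without injected noise, at a strength of feature learning independent of $n$.

### 1.2 Technical Comparisons with Suh et al. [2022]

Firstly, the penalty has a different role. Suh et al. [2022] use it to keep every layer within $\widetilde{\mathcal O}(m^{-1/2})$ of its initial value, and then compare the network with kernel ridge regression. Here the penalty selects a particular nonlinear solution $v^\star$ and supplies curvature around it. The iterates remain within $\mathcal O(\sqrt{\lambda_t})$ of $v^\star$, where $\lambda_t$ is the effective penalty. The second-order remainder around $v^\star$ is then no larger than the bias. During the warm-up, $\lambda_t$ decreases slowly enough for the iterates to follow this shrinking neighborhood.

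Secondly, representing the target is no longer a linear problem. Composition loses a derivative on Sobolev spaces, which obstructs a direct use of the inverse function theorem on the weights. We instead take as unknowns the images of the data manifold in the hidden layers, and prove a singular integral estimate (Lemma B.4) showing that no derivative is lost in these variables.

### 1.3 Additional Related Works

Outside the kernel regime, statistical guarantees are known for noisy dynamics [Suzuki & Akiyama, 2021] and for layer-wise training [Nichani et al., 2023]. Chizat et al. [2026] prove local polynomial convergence of the population flow for infinitely wide shallow ReLU networks. The closest work on our architecture is Barboni et al. [2022], who prove local convergence of the training loss for residual networks with blocks in a reproducing kernel Hilbert space (RKHS). Their condition involves the smallest eigenvalue of a Gram matrix, so it deteriorates as $n$ grows.

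Several of our ideas come from elsewhere. Small source conditions are classical in nonlinear Tikhonov regularization [Engl et al., 1989; Bissantz et al., 2004; Rastogi et al., 2020], where they are assumed. Step 2 of Appendix D adapts the analysis of the modified Landweber iteration by Scherzer [1998]. The equations solved in Appendix C are discrete geodesic equations of diffeomorphic matching, which Owhadi [2023] connected to residual networks. Avoiding a loss of derivatives through Lagrangian variables goes back to Ebin & Marsden [1970]. The kernel formula (4) is from Bach [2023].

**Notation.** We write $\|\cdot\|_2$ for the $L_2(\rho)$ norm, $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$ with norm $\|\cdot\|_n$, and $B_r$ for the closed Euclidean ball of radius $r$ about the origin. Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on the input distribution $\rho$, including its support and ambient dimension.

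## 2 Problem Formulation

### 2.1 Non-parametric Regression

We observe $y_i=f^\star(x_i)+\varepsilon_i$ for $i=1,\dots,n$. The inputs $x_i\in\mathbb R^d$ are i.i.d. from $\rho$, and the $\varepsilon_i\sim\mathcal N(0,1)$ are independent of each other and of the inputs. The prediction risk of $f$ is $\|f-f^\star\|_2^2$.

### 2.2 Deep Residual Network with ReLU Activation

Let $k=d+1$, $\iota x=(x,0)\in\mathbb R^k$, $\mathbf e=(0,\dots,0,1)$ and $\sigma(z)=\max(z,0)$. The network has $L$ blocks of width $m$:

$$
\hat h_0=\iota x,\qquad \hat h_\ell=\hat h_{\ell-1}+\frac1{\sqrt{Lm}}\sum_{j=1}^mV_{\ell j}\,\sigma(w_{\ell j}\cdot\hat h_{\ell-1}+\beta_{\ell j}),\qquad f_\theta(x)=\alpha\,\mathbf e\cdot\hat h_L. \tag{1}
$$

The output layer is fixed, and all of $\theta=(V_{\ell j},w_{\ell j},\beta_{\ell j})_{\ell,j}$ is trained.

***Random initialization.*** Independently, $w_{\ell j}$ is uniform on the unit sphere of $\mathbb R^k$ and $\beta_{\ell j}$ is uniform on $[-4,4]$. We set $V_{\ell j}=0$, as is common for residual branches [Zhang et al., 2019].

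***$\ell_2$-regularized GD update rule.*** With $\mathcal L(\theta)=\frac1{2n\alpha^2}\sum_i(f_\theta(x_i)-y_i)^2$, we iterate

$$
\theta_{t+1}=(1-\gamma)\theta_t-\eta_t\nabla\mathcal L(\theta_t)+\gamma\theta_0. \tag{2}
$$

Gradients are computed by backpropagation with $\sigma'(z)=\mathbb 1(z>0)$. This is the update rule (6) of Suh et al. [2022], with $\gamma$ in place of their $\eta_2\mu$, except that the learning rate is warmed up. We allow any schedule such that

$$
\eta_0=\gamma,\qquad \eta_t\le\eta_{t+1}\le(1+\gamma/4)\eta_t,\qquad \eta_t=\eta\ \text{ for all } t\ge t_0. \tag{3}
$$

## 3 Main Theory

We first describe the infinitely wide network. For $h,h'\in B_4$, the kernel of one block is

$$
K(h,h')=\mathbb E\big[\sigma(w\cdot h+\beta)\sigma(w\cdot h'+\beta)\big]=\frac83+\frac{h\cdot h'}{2k}+c_k|h-h'|^3, \tag{4}
$$

where $c_k>0$ (Lemma B.1). Let $\mathcal H$ be its RKHS. Let $\mathcal V$ be the Hilbert space of tuples $v=(v_1,\dots,v_L)$ with $v_\ell\in\mathcal H^k$, normed by $\|v\|^2=\frac1L\sum_\ell\|v_\ell\|^2$.

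**Definition 3.1.** *(Infinitely wide network).* For $v\in\mathcal V$ of small norm, define

$$
h_0^v=\iota x,\quad h^v_\ell=h^v_{\ell-1}+\tfrac1Lv_\ell(h^v_{\ell-1}),\qquad b^v_L=\mathbf e,\quad b^v_{\ell-1}=b^v_\ell+\tfrac1LDv_\ell(h^v_{\ell-1})^\top b^v_\ell.
$$

The output is $F_v(x)=\mathbf e\cdot h_L^v(x)$. Its gradient with respect to $v$ is the tangent feature

$$
G_v(x)=\big(K(\cdot,h^v_{\ell-1}(x))\,b^v_\ell(x)\big)_{\ell=1}^L\in\mathcal V.
$$

For $L\ge2$, the map $v\mapsto F_v$ is nonlinear even though the width is infinite.

### 3.1 Assumptions

**(A1)** The support $\mathcal M$ of $\rho$ is a smooth, compact, connected submanifold of the unit ball of $\mathbb R^d$, without boundary and of dimension $D\ge2$. The density of $\rho$ with respect to volume is bounded above and away from zero.

**(A2)** $\|f^\star\|_{H^q(\mathcal M)}\le M$, where $q=D+3$.

**Remark 3.2.**

- (A1) includes the uniform distribution on the sphere for $d\ge3$.
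- By Lemma B.3, (A2) is the usual requirement that $f^\star$ lie in the range of the integral operator of the initial tangent kernel.
- Suh et al. [2022] consider the NTK space of a plain network, which is $H^{d/2}(\mathcal S^{d-1})$. That space contains non-Lipschitz functions, whereas $\alpha F_v$ is $\mathcal O(\alpha)$-Lipschitz for bounded $\|v\|$. More smoothness is therefore needed if $\alpha$ and $\|v\|$ are to stay bounded.

### 3.2 Minimax Rate for Recovering $f^\star$

Under (A1) and (A2), every estimator has worst-case risk at least of order $n^{-2q/(2q+D)}$. This is the lower bound of Stone [1982], applied to bump functions in one chart. Throughout, we put

$$
\lambda=n^{-\frac q{2q+D}},\qquad \kappa=\frac{1+M}\alpha.
$$

Thus the minimax rate is $\lambda^2$, which is faster than $n^{-2/3}$. Since $D\ge2$, we have $\lambda\ge n^{-5/12}$.

### 3.3 Analysis of the Infinitely Wide Network

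**Theorem 3.3.** *(**Representation**) Assume (A1). There is $\epsilon_0>0$ such that, for every $L\ge1$ and every $F^\star$ with $\epsilon:=\|F^\star\|_{H^q}\le\epsilon_0$, there are $v^\star\in\mathcal V$ and $\psi\in L_2(\rho)$ with*

$$
F_{v^\star}=F^\star\ \text{on }\mathcal M,\qquad v^\star=\int\psi(x)G_{v^\star}(x)\,d\rho(x),\qquad\|\psi\|_2+\|v^\star\|\le C\epsilon. \tag{5}
$$

*For all $\ell$ and all $x\in\mathcal M$,*

$$
\big|h_\ell^{v^\star}(x)-\iota x-\tfrac\ell LF^\star(x)\,\mathbf e\big|\le C\epsilon^2. \tag{6}
$$

*Moreover, $v^\star$ is the unique solution of $F_v=F^\star$ of least norm.*

From now on, $v^\star$ denotes the solution for $F^\star=f^\star/\alpha$.

### 3.4 Analysis of the $\ell_2$-regularized Network

We choose the parameters so that

$$
\alpha\ge\alpha_0(1+M),\qquad\eta\le\bar\eta,\qquad\gamma=\eta\lambda,\qquad m\ge C_0\,\alpha^4n^4\log(2L), \tag{7}
$$

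where $\alpha_0,\bar\eta,C_0$ depend only on $\rho$. Let $\lambda_t=\gamma/\eta_t$, which decreases from $1$ to $\lambda$, and let $t_1=t_0+\lceil1/\gamma\rceil$. We write $\hat h^t_\ell$ for the hidden layers of $f_{\theta_t}$.

**Theorem 3.4.** *(**Optimization**) Assume (A1), (A2), (3) and (7). There is an event $\mathcal E$, of probability at least $1-Cn^{-1/6}$ over the data and the initialization, on which*

$$
\max_\ell\sup_{x\in\mathcal M}\big|\hat h^t_\ell(x)-h^{v^\star}_\ell(x)\big|\le C\kappa\sqrt{\lambda_t}\qquad\text{for all }t\ge0, \tag{8}
$$

*and $\|f_{\theta_t}-f^\star\|_n\le C(1+M)\lambda$ for all $t\ge t_1$.*

**Theorem 3.5.** *(**Generalization**) On the event $\mathcal E$,*

$$
\sup_{t\ge t_1}\|f_{\theta_t}-f^\star\|_2^2\le C(1+M)^2\,n^{-\frac{2q}{2q+D}}.
$$

The bound is uniform in the depth. It is also uniform in $\alpha$, from the constant $\alpha_0(1+M)$ up to the lazy limit. With $\eta=\bar\eta$ and a geometric warm-up, $t_1=\mathcal O(\lambda^{-1}\log n)$. The next theorem shows that at fixed $\alpha$ the network is outside the kernel regime, however large $n$ and $m$ are.

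**Theorem 3.6.** *(**Feature movement**) In the setting of Theorem 3.4, suppose that $L\ge2$ and that $f^\star$ is not affine on $\mathcal M$. There are $c_*,\alpha_*,n_*>0$, depending only on $f^\star$, $M$ and $\rho$, with the following property. If $\alpha\ge\alpha_*$ and $n\ge n_*$, then on $\mathcal E$, for all $t\ge t_0$ and $L/2\le\ell<L$:*

1. *The representation is not a rigid image of the initial one:*
$$\sup_{x,x'\in\mathcal M}\Big||\hat h^t_\ell(x)-\hat h^t_\ell(x')|^2-|\hat h^0_\ell(x)-\hat h^0_\ell(x')|^2\Big|\ge c_*/\alpha^2.$$
2. *On average over $x\sim\rho$, at least a fraction $c_*/\alpha$ of the ReLUs in block $\ell+1$ have changed their activation since initialization.*
3. *The Jacobian has moved:*
$$\int|\nabla_\theta f_{\theta_t}-\nabla_\theta f_{\theta_0}|^2\,d\rho\ge(c_*/\alpha)^2\int|\nabla_\theta f_{\theta_0}|^2\,d\rho.$$

**Remark 3.7.** The features move because the input of each block depends on the weights $V$ of the earlier blocks. The inner weights $(w,\beta)$ themselves move very little in the parametrization (1). The constant $\alpha_0$ may be large, so the movement we cover is of constant order but not arbitrarily large. We do not claim an advantage over kernel methods, which are also minimax optimal on this class.

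## 4 Conclusion

For residual ReLU networks of any depth, GD regularized toward the initialization attains a minimax rate without early stopping (Theorem 3.5) and without lazy training (Theorem 3.6). It does so by approaching the least-norm nonlinear representation of the target (Theorems 3.3 and 3.4). We have not treated arbitrarily small $\alpha$, or fully connected networks without skip connections. Both remain open.

## A Preliminary Notations

Put $s=(k+3)/2$, and write $|\cdot|_r$ for the norm of $H^r(\mathbb R^k)$. Both $H^{s-1}$ and $H^s$ are algebras of bounded continuous functions, and $H^s\subset C^{1,1/2}$.

***Composition.*** Since $s>k/2+1$, there are $c_0,C>0$ such that

$$
|\phi-\mathrm{id}|_s\le c_0\quad\Longrightarrow\quad|g\circ\phi|_r\le C|g|_r\quad\text{for }r\in\{s-1,s\}. \tag{9}
$$

This is a special case of Bruveris & Vialard [2017, Lemma 2.2], because such a $\phi$ is a diffeomorphism with Jacobian determinant bounded below.

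***Cut-off.*** Fix a smooth $\chi$ that equals $1$ on $B_3$ and is supported in the interior of $B_4$. When taking Sobolev norms, we identify $g\in\mathcal H$ with $\chi g$. The recursions of Definition 3.1 can then start at any point of $\mathbb R^k$, so $h^v_\ell$ and $b^v_\ell$ become functions on $\mathbb R^k$. Trajectories that start in $B_1$ will stay in $B_2$, where the cut-off has no effect.

***Integral operators.*** For $\varphi:\mathcal M\to B_2$, define, componentwise for vector-valued $p$,

$$
T_\varphi p(x)=\int K(\varphi(x),\varphi(x'))\,p(x')\,d\rho(x'),\qquad T=T_\iota.
$$

We abbreviate $h^{v^\star}_\ell,b^{v^\star}_\ell,G_{v^\star}$ by $h^\star_\ell,b^\star_\ell,G_\star$.

## B Useful Lemmas

***A simple fact.*** Let $g$ be smooth on $\mathbb R^p\setminus\{0\}$ and positively homogeneous of degree $3$. Let $\tilde\chi\in C_c^\infty$ equal $1$ near $0$. Then

$$
|\widehat{\tilde\chi g}(\omega)|\le C(1+|\omega|)^{-p-3}. \tag{10}
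$$

The constant depends only on $\tilde\chi$ and on finitely many derivatives of $g$ on the unit sphere. Indeed, up to a function in $C_c^\infty$, we can write $\tilde\chi g=\sum_{i\ge0}2^{-3i}g_0(2^i\cdot)$ with $g_0$ smooth and supported in an annulus. It remains to sum $2^{-i(p+3)}|\hat g_0(2^{-i}\omega)|$.

**Lemma B.1.** *Formula (4) holds. Moreover, $|g|_s\le C\|g\|_{\mathcal H}$ for $g\in\mathcal H$, and $|K(\cdot,h')|_{s+1}\le C$ for $h'\in B_4$.*

*Proof.* For $a,a'\in[-4,4]$, put $\bar a=4+(a+a')/2$. Direct integration gives

$$
\int_{-4}^4\sigma(a+\beta)\sigma(a'+\beta)\,d\beta=\frac{\bar a^3}3-\frac{\bar a(a-a')^2}4+\frac{|a-a'|^3}{12}.
$$

Take $a=w\cdot h$ and $a'=w\cdot h'$, divide by $8$, and average over $w$. The odd terms vanish, which leaves (4) with $c_k=\mathbb E|w\cdot\mathbf e|^3/96$.

For a test function $\phi$, the reproducing property, (4) and (10) give

$$
\Big|\int\chi g\phi\Big|^2\le\|g\|_{\mathcal H}^2\iint(\chi\phi)(h)K(h,h')(\chi\phi)(h')\,dh\,dh'\le C\|g\|^2_{\mathcal H}|\phi|_{-s}^2.
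$$

This proves the first bound. The second follows from (10), because $(1+|\omega|)^{2(s+1)-2(k+3)}=(1+|\omega|)^{-k-1}$ is integrable. $\square$

**Lemma B.2.** *There is $r_1>0$ with the following property. If $\|v\|\le r_1$, then $|h^v_\ell-\mathrm{id}|_s+|b^v_\ell-\mathbf e|_{s-1}\le C\|v\|$, and on $\mathcal M$ we have $|h^v_\ell|,|b^v_\ell|\le3/2$ and $\|G_v\|\le C$.*

*Suppose also that $\|v^\star\|\le r_1$ and $\max_\ell|v^\star_\ell|_{s+1}\le1$, and put $u=v-v^\star$. Then:*

1. *$|h^v_\ell-h^\star_\ell|_{s-1}\le C\|u\|$.*
2. *For $\tilde v\in\mathcal V$, the function $\langle G_v-G_\star,\tilde v\rangle$ is the restriction to $\iota\mathcal M$ of a function of $H^{s-1}$ norm at most $C\|u\|\|\tilde v\|$. In particular, on $\mathcal M$,*
$$
\|G_v-G_\star\|\le C\|u\|,\qquad|F_v-F_{v^\star}-\langle G_\star,u\rangle|\le C\|u\|^2. \tag{11}
$$
3. *$\|\langle G_\star,\tilde v\rangle\|_{H^{q/2}(\mathcal M)}\le C\|\tilde v\|$.*

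*Proof.* We repeatedly use $\frac1L\sum_\ell\|v_\ell\|\le\|v\|$, which makes the discrete Gronwall inequality uniform in $L$.

By Lemma B.1, (9) and induction, $|h^v_\ell-\mathrm{id}|_s\le\frac CL\sum_{r\le\ell}\|v_r\|\le c_0$ when $r_1$ is small. Hence $A_\ell=Dv_\ell\circ h^v_{\ell-1}$ satisfies $|A_\ell|_{s-1}\le C\|v_\ell\|$. The backward recursion in the algebra $H^{s-1}$ then gives $|b^v_\ell-\mathbf e|_{s-1}\le C\|v\|$. The pointwise bounds follow.

For $g\in H^s$, apply (9) to $Dg$ along the segment from $h^\star_\ell$ to $h^v_\ell$. This gives

$$
|g\circ h^v_\ell-g\circ h^\star_\ell|_{s-1}\le C|g|_s\,|h^v_\ell-h^\star_\ell|_{s-1}. \tag{12}
$$

Consequently,

$$
|h^v_\ell-h^\star_\ell|_{s-1}\le(1+C/L)\,|h^v_{\ell-1}-h^\star_{\ell-1}|_{s-1}+C\|u_\ell\|/L,
$$

which proves item 1.

Taking $g=Dv^\star_\ell$ in (12) gives $|A_\ell-A^\star_\ell|_{s-1}\le C(\|u_\ell\|+\|u\|)$. The backward recursion now yields $|b^v_\ell-b^\star_\ell|_{s-1}\le C\|u\|$. Since

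$$
\langle G_v,\tilde v\rangle=\frac1L\sum_\ell b^v_\ell\cdot(\tilde v_\ell\circ h^v_{\ell-1}),
$$

one more use of (12) proves item 2. The second bound in (11) follows by integrating the first along the segment from $v^\star$ to $v$.

Finally, $|A^\star_\ell|_s\le C$ by (9), so $|b^\star_\ell-\mathbf e|_s\le C$ and $|\langle G_\star,\tilde v\rangle|_s\le C\|\tilde v\|$. The trace theorem gives item 3, because $s-(k-D)/2=q/2$. $\square$

**Lemma B.3.** *The operator $T:L_2(\rho)\to H^q(\mathcal M)$ is an isomorphism.*

*Proof.* Multiplication by the density is an isomorphism of $L_2$, so we may replace $\rho$ by the volume measure.

In a chart, $|x-x'|^3$ has an expansion in terms homogeneous of degrees $3,4,\dots$ in the difference of the coordinates. Its leading term is the cube of the Riemannian length of that difference. Thus $T$ is a classical pseudodifferential operator of order $-D-3=-q$, and its principal symbol is a nonzero multiple of $|\omega|^{-q}$. An elliptic, formally self-adjoint operator of order $-q$ is Fredholm of index zero from $L_2$ to $H^q$ [Taylor, 2011, Chapter 7].

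It remains to prove injectivity. If $Tp=0$, then $\mathbb E\big(\int\sigma(w\cdot\iota x+\beta)p(x)\,d\mathrm{vol}\big)^2=0$. By continuity, the integral vanishes for every unit $w$ and every $|\beta|\le4$. Differentiating twice in $\beta$ shows that every one-dimensional projection of the measure $p\,d\mathrm{vol}$ is zero. Hence $p=0$. $\square$

**Lemma B.4.** *There is $r_0>0$ such that any $\varphi,\varphi'$ within distance $r_0$ of $\iota$ in $H^q(\mathcal M;\mathbb R^k)$ take values in $B_2$ and satisfy*

$$
\|T_\varphi-T_{\varphi'}\|_{L_2\to H^q}\le C\|\varphi-\varphi'\|_{H^q}.
$$

*Proof.* Since $H^q(\mathcal M)\subset C^2$, the first assertion is clear. The first two terms of (4) plainly satisfy the bound, so we treat the cubic term. As before, we may use the volume measure.

***Step 1. Reduction to a uniform bound.*** On the cone $\mathcal C=\{z\in\mathbb C^k:|\mathrm{Im}\,z|<\frac12|\mathrm{Re}\,z|\}$, the function $N(z)=(z\cdot z)^{3/2}$ is holomorphic and satisfies $|\nabla^jN(z)|\le C_j|z|^{3-j}$.

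Let $\varphi$ be *complex-valued* with $\|\varphi-\iota\|_{H^q}\le2r_0$. For small $r_0$ and $x\ne x'$, the vector $\varphi(x)-\varphi(x')$ lies in $\mathcal C$ and has length comparable to $|x-x'|$. We will show that the operator $S_\varphi$ with kernel $N(\varphi(x)-\varphi(x'))$ satisfies

$$
\|S_\varphi\|_{L_2\to H^q}\le C. \tag{13}
$$

This suffices. For real $\varphi,\varphi'$ as in the statement and smooth $g$, the function $\tau\mapsto\int g\,S_{\varphi+\tau(\varphi'-\varphi)}p$ is holomorphic within distance $r_0/\|\varphi-\varphi'\|_{H^q}$ of $[0,1]$. By (13), it is bounded there by $C\|g\|_{H^{-q}}\|p\|_2$. Cauchy's estimate for its derivative gives the lemma.

By density, we may assume in (13) that $\varphi$ is smooth.

***Step 2. Weakly singular terms.*** In a chart, an $x$-derivative of order at most $q$ of the kernel is a sum of terms

$$
\nabla^jN(\varphi(x)-\varphi(x'))\big[\partial^{\mu_1}\varphi(x),\dots,\partial^{\mu_j}\varphi(x)\big],\qquad|\mu_i|\ge1,\quad\sum_i|\mu_i|\le q. \tag{14}
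$$

The term with $j=0$ is bounded. For $1\le j<q$, put $a=q-j$. Then (14) is bounded by

$$
C\,\Pi(x)\,|x-x'|^{a-D},\qquad\Pi=\prod_i|\partial^{\mu_i}\varphi|.
$$

The Gagliardo–Nirenberg inequality, applied to $D\varphi\in H^{q-1}\cap L_\infty$, bounds its derivatives of order $i$ in $L_{2(q-1)/i}$. Since $\sum_i(|\mu_i|-1)\le a$, the product $\Pi$ is bounded in $L_{2(q-1)/a}$.

Define $r,r'$ by $\frac1{r'}=1-\frac a{2(q-1)}$ and $\frac1r=\frac12-\frac a{2(q-1)}$. Because $D<2(q-1)$, the function $|z|^{a-D}$ is locally in $L_{r'}(\mathbb R^D)$. By Young's inequality, the kernel $|x-x'|^{a-D}$ maps $L_2$ into $L_r$. Hölder's inequality now shows that every term (14) with $j<q$ is bounded on $L_2$.

***Step 3. Freezing the coefficients.*** Away from the diagonal, the terms with $j=q$ are bounded. By a partition of unity, we may therefore assume that $x,x'$ lie in one small convex chart. Put $z=x-x'$ and $A(x')=D\varphi(x')$.

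We have $\varphi(x)-\varphi(x')=\bar Az$, where $\bar A$ is the average of $D\varphi$ on the segment, and $|\bar A-A(x')|\le C|z|$. If the chart and $r_0$ are small, both matrices lie in a fixed closed ball $\mathcal A$ of complex matrices. Every $A\in\mathcal A$ satisfies $Az\in\mathcal C$ and $|Az|\asymp|z|$ for real $z\neq0$. Write

$$
N(\varphi(x)-\varphi(x'))=N(A(x')z)+R(x,x').
$$

By the mean value theorem, the terms (14) with $j=q$ differ from the corresponding derivatives of $N(A(x')z)$ by $\mathcal O(|z|^{4-q})=\mathcal O(|z|^{1-D})$. The lower derivatives of $N(A(x')z)$ obey the same bound. Thus all $x$-derivatives of $R$ up to order $q$ are dominated by kernels treated in Step 2.

These derivatives are locally integrable in $x$. Since $D\ge2$, almost every coordinate line misses $x'$, so they are also the weak derivatives. Hence $R$ defines a bounded operator from $L_2$ to $H^q$.

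***Step 4. The frozen kernel.*** Put $N_A(z)=\tilde\chi(z)N(Az)$, where $\tilde\chi$ is an even cut-off equal to $1$ on the relevant range of $z$. By (10), $N_A$ and its derivatives in $A$ have Fourier transforms $\mathcal O((1+|\omega|)^{-q})$, uniformly on $\mathcal A$. Sobolev embedding in the variable $A$, followed by Plancherel's theorem, gives

$$
\Big\|\sup_{A\in\mathcal A}|N_A*g|\Big\|_{L_2}^2\le C\sum_{|\nu|\le kD+1}\int_{\mathcal A}\|\partial_A^\nu N_A*g\|_{L_2}^2\,dA\le C\|g\|_{H^{-q}}^2.
$$

Therefore

$$
\Big|\iint g(x)N_{A(x')}(x-x')p(x')\,dx\,dx'\Big|\le C\|g\|_{H^{-q}}\|p\|_2,
$$

which completes the proof of (13). $\square$

For the next lemma, let $v^\star$ be as in Theorem 3.3. Its proof, in Appendix C, does not use this lemma. Put $\xi_i=\varepsilon_i/\alpha$, and define

$$
Ju=\big(\langle G_\star(x_i),u\rangle\big)_{i\le n},\qquad J^\top z=\frac1n\sum_iz_iG_\star(x_i),\qquad\Sigma=\int G_\star\otimes G_\star\,d\rho.
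$$

**Lemma B.5.** *With probability at least $1-Cn^{-1/6}$, the following hold.*

1. *$\|J^\top J-\Sigma\|\le\lambda/2$.*
2. *$\big\|\frac1n\sum_i\xi_i(G_v-G_\star)(x_i)\big\|\le C\kappa\lambda\|v-v^\star\|$ for all $\|v\|\le r_1$.*
3. *There are decompositions $v^\star=J^\top\hat\psi+v'$ and $J^\top\xi=J^\top\hat\xi+\zeta'$ with*
$$
\|\hat\psi\|_n+\lambda^{-1/2}\|v'\|\le C\kappa,\qquad\|\hat\xi\|_n+\lambda^{-1/2}\|\zeta'\|\le C\kappa\lambda.
$$
4. *$\|y\|_n\le C\alpha$.*

*Proof.* Note that $n\lambda^2\ge n^{1/6}$. By independence,

$$
\mathbb E\|J^\top J-\Sigma\|_{\mathrm{HS}}^2\le\frac Cn,\qquad\mathbb E\Big|\frac1n\sum_i\xi_i\delta_{\iota x_i}\Big|_{1-s}^2\le\frac C{n\alpha^2}.
$$

The second bound uses $s-1>k/2$, which puts point masses in $H^{1-s}$. Markov's inequality and Lemma B.2(2) give items 1 and 2. Item 4 holds whenever $\|\varepsilon\|_n\le2$.

For item 3, let $P=(J^\top J+\lambda)^{-1}$. Any $a\in\mathcal V$ decomposes as $a=J^\top(JPa)+\lambda Pa$. By item 1,

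$$
\|JPa\|_n^2+\lambda^{-1}\|\lambda Pa\|^2=\langle a,Pa\rangle\le2\|(\Sigma+\lambda)^{-1/2}a\|^2.
$$

For $a=v^\star$, the right side is at most $2\|\psi\|_2^2\le C\kappa^2$ by (5).

It remains to treat $a=J^\top\xi$. The embedding $H^{q/2}(\mathcal M)\subset L_2$ has singular values $\mathcal O(j^{-q/(2D)})$. By Lemma B.2(3), the eigenvalues of $\Sigma$ are therefore $\mathcal O(j^{-q/D})$, and

$$
d_\lambda:=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le C\lambda^{-D/q}.
$$

Given the inputs, $\alpha\sqrt n\,(\Sigma+\lambda)^{-1/2}J^\top\xi$ is a centered Gaussian vector. Under item 1, its covariance has norm at most $1$. The trace of the covariance is an average of $n$ independent variables with mean $d_\lambda$, each at most $C/\lambda$. By Chebyshev's inequality, it is at most $d_\lambda+1$ except with probability $C/(n\lambda^2)$. Gaussian concentration then gives, except with a further probability $1/n$,

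$$
\|(\Sigma+\lambda)^{-1/2}J^\top\xi\|^2\le\frac{C(d_\lambda+1+\log n)}{n\alpha^2}\le\frac{C\lambda^{-D/q}}{n\alpha^2}=\frac{C\lambda^2}{\alpha^2}\le C\kappa^2\lambda^2.\qquad\square
$$

**Lemma B.6.** *At initialization, write $\sigma_j(h)=\sigma(w_{\ell j}\cdot h+\beta_{\ell j})$, and define $\sigma'_j$ likewise. With probability at least $1-1/n$, for all $\ell$, all $h,h'\in B_3$ and all $\tau\ge0$, the averages over $j\le m$ of*

$$
\sigma_j(h)\sigma_j(h'),\quad\sigma'_j(h)\sigma_j(h')w_{\ell j},\quad\sigma_j(h)w_{\ell j},\quad|\sigma'_j(h)-\sigma'_j(h')|,\quad\mathbb 1(|w_{\ell j}\cdot h+\beta_{\ell j}|\le\tau)
$$

*are within $\Delta=C\sqrt{\log(2nL)/m}$ of their expectations.*

*Proof.* Each class is uniformly bounded and is built by sums and products from finitely many VC-subgraph classes. Its expected uniform deviation is therefore at most $Cm^{-1/2}$ [van der Vaart & Wellner, 1996, Sections 2.6 and 2.14]. Apply the bounded differences inequality and a union bound over $\ell$. $\square$

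## C Proof of Theorem 3.3

The proof consists of the following steps:

1. We rewrite (5) as equations for the hidden layers $\varphi_\ell=h_\ell^\star$ and the functions $p_\ell=\psi b^\star_\ell$ on $\mathcal M$.
2. We solve these equations by a contraction.
3. We reconstruct $v^\star$ and verify its properties.

***Step 1. The equations.*** Define

$$
Q(\varphi,p)(x)=\int\nabla_1K(\varphi(x),\varphi(x'))\,\big(p(x)\cdot p(x')\big)\,d\rho(x').
$$

With $\varphi_0=\iota$, we seek a solution of

$$
\varphi_\ell=\iota+\frac1L\sum_{r\le\ell}T_{\varphi_{r-1}}p_r,\qquad p_\ell=\psi\,\mathbf e+\frac1L\sum_{r>\ell}Q(\varphi_{r-1},p_r),\qquad\mathbf e\cdot\varphi_L=F^\star. \tag{15}
$$

***Step 2. The contraction.*** Consider tuples $(\varphi_\ell,p_\ell)_{\ell=1}^L$ in the ball

$$
\max_\ell\big(\|\varphi_\ell-\iota\|_{H^q}+\|p_\ell\|_2\big)\le R,\qquad R\le r_0.
$$

For such a tuple, put

$$
\pi_\ell=\frac1L\sum_{r>\ell}Q(\varphi_{r-1},p_r),\qquad\Omega_\ell=(T_{\varphi_{\ell-1}}-T)p_\ell+T\pi_\ell.
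$$

By (4), $\nabla_1K$ is bounded and Lipschitz. Hence $\pi_\ell\in L_2$ has size $\mathcal O(R^2)$ and is $\mathcal O(R)$-Lipschitz in the tuple. By Lemmas B.3 and B.4, the same holds for $\Omega_\ell\in H^q$. Define

$$
\psi=T^{-1}\Big(F^\star-\frac1L\sum_r\mathbf e\cdot\Omega_r\Big),\qquad\tilde p_\ell=\psi\,\mathbf e+\pi_\ell,\qquad\tilde\varphi_\ell=\iota+\frac1L\sum_{r\le\ell}\big((T\psi)\,\mathbf e+\Omega_r\big).
$$

The map $(\varphi,p)\mapsto(\tilde\varphi,\tilde p)$ sends the ball into the ball of radius $C_1(\epsilon+R^2)$ and is $C_1R$-Lipschitz, with $C_1$ independent of $L$. For $R=2C_1\epsilon$ and small $\epsilon_0$, it is a contraction of the ball.

At its fixed point, $T_{\varphi_{\ell-1}}p_\ell=(T\psi)\mathbf e+\Omega_\ell$, so (15) holds. Moreover, $\|\psi\|_2\le C\epsilon$ and

$$
\big\|\varphi_\ell-\iota-\tfrac\ell LF^\star\mathbf e\big\|_{H^q}\le C\epsilon^2. \tag{16}
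$$

***Step 3. Reconstruction.*** Set

$$
v^\star_\ell=\int K(\cdot,\varphi_{\ell-1}(x))\,p_\ell(x)\,d\rho(x).
$$

By Lemma B.1, $\|v_\ell^\star\|+|v^\star_\ell|_{s+1}\le C\epsilon$, so Lemma B.2 applies to $v^\star$.

The first equation of (15) says that $h^\star_\ell=\varphi_\ell$ on $\mathcal M$. Since $Q(\varphi_{\ell-1},p_\ell)=Dv^\star_\ell(\varphi_{\ell-1})^\top p_\ell$, the second says that $p_\ell=\psi b^\star_\ell$. Together with the third, this proves (5). The bound (6) follows from (16).

Finally, suppose that $F_v=F^\star$ and $\|v\|\le\|v^\star\|$, and put $u=v-v^\star$. By (5) and (11),

$$
|\langle v^\star,u\rangle|=\Big|\int\psi\,\langle G_\star,u\rangle\,d\rho\Big|\le C\epsilon\|u\|^2.
$$

Thus $\|v\|^2\ge\|v^\star\|^2+(1-2C\epsilon)\|u\|^2$, which forces $u=0$. $\square$

## D Proof of Theorem 3.4

Let $\mathcal E$ be the intersection of the events in Lemmas B.5 and B.6. The proof consists of the following steps:

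1. We couple the finite network to a perturbed GD iteration $v_t$ in $\mathcal V$.
2. We show that $\|v_t-v^\star\|^2=\mathcal O(\kappa^2\lambda_t)$ at every iteration.
3. We bound the residual at every late iteration.

***The coupled sequence.*** Put $a_{\ell j}=\sqrt{Lm}\,V_{\ell j}$, and let $\sigma^t_{\ell j}(h)=\sigma(w^t_{\ell j}\cdot h+\beta^t_{\ell j})$. The network (1) at time $t$ follows the recursions of Definition 3.1 with the fields

$$
\hat v^t_\ell(h)=\frac1m\sum_ja^t_{\ell j}\,\sigma^t_{\ell j}(h).
$$

Let $\hat b^t_\ell$ be its backward vectors, and put $\hat r^t_i=(f_{\theta_t}(x_i)-y_i)/\alpha$. By (2),

$$
a^{t+1}_{\ell j}=(1-\gamma)a^t_{\ell j}-\frac{\eta_t}n\sum_i\hat r_i^t\,\sigma^t_{\ell j}\big(\hat h^t_{\ell-1}(x_i)\big)\,\hat b^t_\ell(x_i). \tag{17}
$$

Define $v_t\in\mathcal V$ by $v_0=0$ and

$$
v_{t+1,\ell}=(1-\gamma)v_{t,\ell}-\frac{\eta_t}n\sum_i\hat r_i^t\,K\big(\cdot,\hat h^t_{\ell-1}(x_i)\big)\,\hat b^t_\ell(x_i). \tag{18}
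$$

Put $u_t=v_t-v^\star$. We prove by induction on $t$ that

$$
\|u_t\|^2\le A\kappa^2\lambda_t,\qquad\max_\ell\sup_{\mathcal M}\max\big(|\hat h^t_\ell|,|\hat b^t_\ell|\big)\le2. \tag{19}
$$

The constant $A$ is fixed in Step 2, and the constants $C$ in Steps 1 and 2 do not depend on it. We then take $\alpha_0$ so large that $\kappa$ is small and $A\kappa\le1$. Thus (19) implies $\|u_t\|^2\le\kappa\lambda_t$ and $\|v_t\|\le r_1$.

Assume the first bound of (19) up to time $t$, and the second before time $t$.

***Step 1. Control of the finite width.*** For $t'<t$ we have $\|\hat r^{t'}\|_n\le C$. Also,

$$
\sum_{t'<t}\eta_{t'}(1-\gamma)^{t-1-t'}\le\eta/\gamma=1/\lambda.
$$

By (17), $|a_{\ell j}|\le C/\lambda$ up to time $t$. The gradient with respect to $(w_{\ell j},\beta_{\ell j})$ has norm at most $C|a_{\ell j}|/(Lm)$. Each inner neuron has therefore moved by at most $C/(\lambda^2m)$.

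By (17) and (18), $\hat v^t_\ell(h)-v_{t,\ell}(h)$ is a linear combination, of total weight at most $C/\lambda$, of the functions

$$
\frac1m\sum_j\sigma^t_{\ell j}(h)\sigma^{t'}_{\ell j}(h')-K(h,h'),\qquad t'<t,\quad h'\in B_2.
$$

By Lemma B.6, at any $h\in B_3$, the movement of the inner neurons changes the activation of a fraction at most $C(\Delta+\lambda^{-2}m^{-1})$ of them. The same lemma then bounds the displayed functions and their backpropagated $h$-derivatives by $C(\Delta+\lambda^{-2}m^{-1})$. Hence

$$
\sup_{B_3}\big(|\hat v^t_\ell-v_{t,\ell}|+|D\hat v^t_\ell-Dv_{t,\ell}|\big)\le C\varrho,\qquad\varrho:=\lambda^{-1}(\Delta+\lambda^{-2}m^{-1}).
$$

Since $\lambda^{-4}\le n^{5/3}$, the width in (7) ensures $\varrho\le c\kappa^2\lambda^3$, where $c$ can be made as small as we wish by increasing $C_0$.

Now $\|v_{t,\ell}\|_{C^{1,1/2}(B_3)}\le C\|v_{t,\ell}\|$. Gronwall's inequality over the layers, first forward and then backward, gives on $\mathcal M$

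$$
|\hat h^t_\ell-h^{v_t}_\ell|\le C\varrho,\qquad|\hat b^t_\ell-b^{v_t}_\ell|\le C\sqrt\varrho. \tag{20}
$$

In particular, the forward trajectories stay in $B_2$, and the second bound of (19) holds at time $t$.

Since $\|K(\cdot,h)-K(\cdot,h')\|_{\mathcal H}\le|h-h'|$, we can use (20) to rewrite (18) as

$$
v_{t+1}=v_t-\eta_tg_t,\qquad g_t=\frac1n\sum_i\Big(F_{v_t}(x_i)-\frac{y_i}\alpha\Big)G_{v_t}(x_i)+\lambda_tv_t+\delta_t, \tag{21}
$$

where $\|\delta_t\|\le C\sqrt\varrho\le\kappa\lambda^{3/2}$.

***Step 2. Control of the distance to $v^\star$.*** Let $r_t=(F_{v_t}(x_i)-F^\star(x_i))_{i\le n}$, and define the shifted residual

$$
z_t=r_t+\lambda_t\hat\psi-\hat\xi.
$$

Lemma B.5(3), (11) and $\|u_t\|^2\le\kappa\lambda_t$ give

$$
\|z_t-r_t\|_n+\|z_t-Ju_t\|_n\le C\kappa\lambda_t. \tag{22}
$$

Substituting the decompositions of Lemma B.5(3) into (21), we obtain

$$
g_t=J^\top z_t+\lambda_tu_t+E_t,\qquad E_t=\lambda_tv'-\zeta'+\delta_t+\frac1n\sum_i(r_{t,i}-\xi_i)(G_{v_t}-G_\star)(x_i).
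$$

By Lemma B.5(2)–(3), (11) and (22),

$$
\|E_t\|\le C\kappa\lambda_t^{3/2}+C\sqrt{\kappa\lambda_t}\,\|z_t\|_n. \tag{23}
$$

For small $\kappa$, Young's inequality therefore gives

$$
\begin{aligned}
\langle g_t,u_t\rangle&\ge\|z_t\|_n^2-C\kappa\lambda_t\|z_t\|_n+\frac{\lambda_t}2\|u_t\|^2-\frac{\|E_t\|^2}{2\lambda_t}\\
&\ge\frac12\|z_t\|_n^2+\frac{\lambda_t}2\|u_t\|^2-C\kappa^2\lambda_t^2.
\end{aligned}
$$

Since $\|J\|\le C$ and $\lambda_t\le1$, we also have $\|g_t\|^2\le C(\|z_t\|_n^2+\lambda_t\|u_t\|^2+\kappa^2\lambda_t^2)$. Expand $\|u_t-\eta_tg_t\|^2$ and use $\eta_t\lambda_t=\gamma$. For small $\bar\eta$, this yields

$$
\|u_{t+1}\|^2\le\Big(1-\frac\gamma2\Big)\|u_t\|^2-\frac{\eta_t}2\|z_t\|_n^2+C_2\gamma\kappa^2\lambda_t. \tag{24}
$$

By (3), $\lambda_{t+1}\ge(1-\gamma/4)\lambda_t$. If $A\ge4C_2$, then (24) gives $\|u_{t+1}\|^2\le A\kappa^2\lambda_{t+1}$. The induction starts when $A$ is large, because $\lambda_0=1$ and $\|u_0\|=\|v^\star\|\le C\kappa$.

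This proves (19) for all $t$. Together with (20) and Lemma B.2(1), it proves (8).

***Step 3. Control of the residual.*** From here on, $C$ may depend on $A$. Let $t\ge t_0$, so that $\eta_t=\eta$ and $\lambda_t=\lambda$. Integrating the first bound of (11) from $v_t$ to $v_{t+1}$ gives

$$
\|z_{t+1}-z_t+\eta Jg_t\|_n\le C\eta\sqrt\lambda\,\|g_t\|.
$$

By (19) and (23),

$$
\|g_t-J^\top z_t\|\le C\big(\kappa\lambda^{3/2}+\sqrt\lambda\,\|z_t\|_n\big).
$$

Hence, for small $\bar\eta$,

$$
\begin{aligned}
\|z_{t+1}\|_n^2&\le\|z_t\|_n^2-\eta\|g_t\|^2+C\eta\|g_t\|\big(\kappa\lambda^{3/2}+\sqrt\lambda\,\|z_t\|_n\big)\\
&\le(1+C\gamma)\|z_t\|_n^2+C\gamma\kappa^2\lambda^2.
\end{aligned} \tag{25}
$$

Fix $t\ge t_1$, and sum (24) over the $\lceil1/\gamma\rceil$ iterations preceding $t$. This gives $\eta\sum_{t'}\|z_{t'}\|_n^2\le C\kappa^2\lambda$. One of these iterations therefore satisfies $\|z_{t'}\|_n^2\le C\kappa^2\lambda^2$. Applying (25) at most $\lceil1/\gamma\rceil$ times, we conclude that

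$$
\|z_t\|_n\le C\kappa\lambda\qquad\text{for all }t\ge t_1. \tag{26}
$$

By (20), (22) and (26), $\|f_{\theta_t}-f^\star\|_n\le\alpha(\|r_t\|_n+C\varrho)\le C(1+M)\lambda$. $\square$

## E Proof of Theorem 3.5

Let $t\ge t_1$. By Lemma B.5(1), (19), (22) and (26),

$$
\|\langle G_\star,u_t\rangle\|_2^2=\langle u_t,\Sigma u_t\rangle\le\|Ju_t\|_n^2+\frac\lambda2\|u_t\|^2\le C\kappa^2\lambda^2.
$$

Now use (11), (20) and $\|u_t\|^2\le\kappa\lambda$ to obtain

$$
\|f_{\theta_t}-f^\star\|_2\le\alpha\big(\|\langle G_\star,u_t\rangle\|_2+C\|u_t\|^2+C\varrho\big)\le C\alpha\kappa\lambda=C(1+M)\lambda.\qquad\square
$$

## F Proof of Theorem 3.6

By (6) and (8), for $t\ge t_0$ and uniformly in $\ell$ and $x\in\mathcal M$,

$$
\hat h^t_\ell(x)=\iota x+\frac\ell L\,\frac{f^\star(x)}\alpha\,\mathbf e+\mathcal O(\vartheta),\qquad\vartheta=\kappa^2+\kappa\sqrt\lambda. \tag{27}
$$

At initialization, $\hat h^0_\ell(x)=\iota x$. By increasing $\alpha_*$ and $n_*$, we can make $\vartheta$ an arbitrarily small multiple of $1/\alpha$. The finite-width errors from Step 1 of Appendix D are also $\mathcal O(\vartheta)$.

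***Item 1.*** Let $g$ be the component of $f^\star$ orthogonal in $L_2(\rho)$ to the affine functions, normalized so that $\|g\|_2=1$. Since $\int g\,d\rho=0$, every bounded $h:\mathcal M\to\mathbb R^k$ satisfies

$$
\iint|h(x)-h(x')|^2g(x)g(x')\,d\rho(x)\,d\rho(x')=-2\Big|\int gh\,d\rho\Big|^2.
$$

The right side vanishes for $h=\iota$. For $h=\hat h^t_\ell$ with $\ell\ge L/2$, (27) gives

$$
\Big|\int gh\,d\rho\Big|\ge\frac1{4\alpha}\int gf^\star\,d\rho>0.
$$

Subtract the two identities and use $\int|g|\,d\rho\le1$.

***Item 2.*** For $h,h'\in B_2$, integrating over the bias gives

$$
\mathbb E\big|\sigma'(w\cdot h+\beta)-\sigma'(w\cdot h'+\beta)\big|=\tfrac18\,\mathbb E|w\cdot(h-h')|=c|h-h'|.
$$

By Lemma B.6 and (27), the fraction of changed activations in block $\ell+1$ at $x$ is at least $c|f^\star(x)|/\alpha-C\vartheta$. Integrate over $x$.

***Item 3.*** Consider the direction $\dot\theta$ that changes only the outer weights, with $\dot V_{\ell j}=(\mathbf e\cdot w^0_{\ell j})\,\mathbf e/\sqrt{Lm}$. It has norm at most $1$.

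By symmetry, $\mathbb E[\sigma(w\cdot h+\beta)w]=h/(2k)$. Lemma B.2, (19) and (20) give $|\hat b^t_\ell-\mathbf e|\le C\kappa$. Using Lemma B.6 and then (27), we find

$$
\frac1\alpha\langle\nabla_\theta f_{\theta_t}(x),\dot\theta\rangle=\frac1{2kL}\sum_\ell(\mathbf e\cdot\hat b^t_\ell)(\mathbf e\cdot\hat h^t_{\ell-1})+\mathcal O(\vartheta)=\frac{L-1}{4kL}\,\frac{f^\star(x)}\alpha+\mathcal O(\vartheta).
$$

At $\theta_0$, the left side is $\mathcal O(\vartheta)$. Hence

$$
\int|\nabla_\theta f_{\theta_t}-\nabla_\theta f_{\theta_0}|^2\,d\rho\ge c\|f^\star\|_2^2.
$$

Since $|\nabla_\theta f_{\theta_0}(x)|\le5\alpha$ on $\mathcal M$, the claim follows. $\square$
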